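# On the Hardness of Selecting the Weights in Stationary Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary duality replaces a composite cardinality optimization problem by a dual problem with a weighted simple cardinality term. Zhang, Xiu and Qi proved that, under Slater conditions, a global primal solution corresponds to a global dual solution for suitable dual weights. Their weights depend on the unknown solution. We determine how much of this correspondence survives when the weights must be computed efficiently.

We construct a promise class of problems with $r$ counted entries, unit primal weights, and a nonnegative, smooth, strongly convex term evaluated by a polynomial-time program. On this class, the dual can be solved globally in polynomial time for every rational weight vector. We ask for weights such that some global dual solution approximates the primal optimum within a given factor. In randomized polynomial time, the factor $r^{1-\varepsilon}$ is impossible unless NP = RP. Every factor $o(r/\log r)$ is impossible under the randomized Exponential Time Hypothesis. This is sharp, since $\lceil r/(c\log r)\rceil$ is attainable on the class for every constant $c>0$.

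We also prove an unconditional oracle bound for arbitrary closed dual penalties with an affine minorant. Finally, we give weaker separations with explicit data for the Heaviside-loss SVM and for energy minimization.

## 1 Introduction

We consider the Composite Cardinality Optimization Problem (CCOP)

$$\inf_x\; F(x):=f(x)+g(Ax)+\Phi_\lambda(Bx-b),\tag{P}$$

where $f$ and $g$ are proper, lower semicontinuous (lsc) and convex, and $B$ has $r$ rows. For a weight vector $\lambda>0$, the function $\Phi_\lambda$ is one of

$$\Phi_{0,\lambda}(u):=\sum_{i:\,u_i\ne0}\lambda_i,\qquad \Phi_{+,\lambda}(u):=\sum_{i:\,u_i>0}\lambda_i .$$

Zhang, Xiu and Qi [1] associate with (P) the *stationary dual*

$$\inf_{y,z}\; G(y,z):=\langle b,z\rangle+f^*(-A^\top y-B^\top z)+g^*(y)+\Psi_\mu(z).\tag{D}$$

Here $\Psi_\mu(z):=\sum_{i:\,z_i\neq0}\mu_i$, with the additional constraint $z\ge0$ when $\Phi_\lambda=\Phi_{+,\lambda}$. The dual weights $\mu>0$ are free parameters.

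Under Slater conditions, local solutions of (P) and (D) correspond for every $\mu$. The correspondence extends to a pair of global solutions if $\mu$ is small on the support of the desired dual solution and large elsewhere [1, Sect. 4.3]. The closing remark of that section points out that this support is unknown, so that choosing $\mu$ is a challenge.

Our aim is to measure this challenge. The NP-hardness of (P) does not do so, because (D) is itself a cardinality problem and could contain all of the difficulty. We therefore study problems whose dual is easy for *every* choice of weights.

### 1.1 Examples

We will return to the two models that motivate [1].

**(E1) SVM with Heaviside loss.** Given points $q_i$, labels $c_i\in\{\pm1\}$ and a scalar $\lambda>0$, solve

$$\min_{w,w_0}\ \tfrac12\|w\|^2+\lambda\,\big|\{i:\ c_i(\langle w,q_i\rangle+w_0)<1\}\big|.$$

Its stationary dual [1, Sect. 3.4.1] is

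$$\min_z\ \tfrac12\Big\|\sum_i c_iz_iq_i\Big\|^2-\sum_iz_i+\Psi_\mu(z)\quad\text{s.t.}\quad c^\top z=0,\ z\ge0.\tag{1}$$

**(E2) Sparsity-driven energy minimization.** Given a closed convex set $\Omega$, solve

$$\min_{x\in\Omega}\ \tfrac12\|Ax-a\|^2+\|Dx\|_0 .$$

### 1.2 Research questions and literature review

Stationary duality was introduced in [2] for strongly convex $f$ and $g=0$. It was developed for sparse SVMs in [3] and for three blocks in [1]. The Newton-type algorithms in [2, 4] compute local solutions through the dual. We know of no earlier lower bound for selecting its weights.

The first question is the **complexity of weight selection**. If (D) is always easy, can one efficiently find weights for which its global solution is at least approximately optimal for (P)?

Much is known about primal problems alone. Minimizing the number of violated linear relations, or of nonzero variables, is hard within almost polynomial factors [5, 6]. Berman and Karpinski [7] gave a randomized algorithm for unsatisfied linear equations whose factor is linear divided by logarithmic. Lin, Mirrokni and Woodruff [8] recently proved a conditional condition-number barrier for sparse least squares. These results do not assert that the stationary dual of the hard instances is tractable.

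The second question is the **number of dual problems** that must be solved when the weights, or even the whole penalty, are updated adaptively. Esmer et al. [9] determined the cost of approximate subset minimization with a membership oracle. Our counting argument is of the same type. The difference is that one global dual solve optimizes over all $2^r$ supports, so we must first show that it reveals little.

To pass from oracles to polynomial time, we follow Dobzinski and Vondrák [10]. In their work on submodular maximization, the hidden part of an objective encodes the solution of a Unique-SAT instance through a list-decodable code. We adapt that plan to convex functions and their stationary duals.

### 1.3 Main contributions

Items (i) and (ii) concern the *regular model*. In this model $g$ is absent, $B=I$, $b=0$, all $\lambda_i=1$, and $f$ is nonnegative, smooth and strongly convex. Both items hold for $\Phi_0$ and for $\Phi_+$.

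(i) **On weight selection.** We construct a promise class of succinctly described instances on which $f$, $f^*$, their gradients and a global solution of (D) are all computable in polynomial time (Lem. 9). Selecting weights with approximation factor $r^{1-\varepsilon}$ is intractable unless NP = RP. Under the randomized Exponential Time Hypothesis, so is every factor $o(r/\log r)$ (Thm. 10). Thm. 7 gives the matching algorithm.

(ii) **On the number of dual problems.** A method that accesses $f$ only through $T$ global dual solves has worst-case factor at least $r/\big(e(\ln(2T+2)+2)\big)$. The method may be adaptive and randomized. It may replace $\Psi_\mu$ by any proper lsc penalty with an affine minorant (Thm. 6). For $T\ge2$, the factor $\lceil r/\lfloor\log T\rfloor\rceil$ is attainable.

(iii) **On the examples.** We give separable instances of (E1) and unconstrained instances of (E2), with explicit rational data, whose duals are polynomially solvable for all rational weights. The first family is NP-hard (Thm. 11). The second is NP-hard to approximate within any constant. It is also hard within $2^{(\log r)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms (Thm. 12).

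### 1.4 Organization

Section 2 collects definitions and tools. Section 3 constructs convex functions whose sparse solution is hidden from the dual. Section 4 settles the complexity of weight selection. Section 5 treats the two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $[r]:=\{1,\dots,r\}$ and $\log:=\log_2$. For $S\subseteq[r]$, the vector $\mathbf 1_S$ is the indicator vector of $S$, and $\mu(S):=\sum_{i\in S}\mu_i$. The support of $z$ is $\mathcal I(z)$. Norms and distances are Euclidean. Inputs and outputs of polynomial-time algorithms are rational and written in binary.

### 2.2 The regular model

Call $f:\mathbb R^r\to[0,\infty)$ *regular* if it is strongly convex and has a Lipschitz gradient. Then $f^*$ is also strongly convex with a Lipschitz gradient. In the regular model, (P) and (D) have the objectives

$$F(x)=f(x)+\Phi(x),\qquad G(z)=f^*(-z)+\Psi_\mu(z),$$

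where $\Phi\in\{\Phi_0,\Phi_+\}$ has unit weights. Both minima are attained, and all Slater conditions of [1] hold. A dual point $z$ determines the primal point

$$x(z):=\nabla f^*(-z).$$

For $S\subseteq[r]$, let $x^S$ minimize $f$ subject to $x_S=0$ (for $\Phi_0$) or $x_S\le0$ (for $\Phi_+$). Put

$$v(S):=f(x^S),\qquad z^S:=-\nabla f(x^S).$$

Let $Z_S$ be the set of vectors supported in $S$, required to be nonnegative in the case of $\Phi_+$. The next lemma specializes the decomposition in [1, Sect. 3.3].

**Lemma 1.** *The point $z^S$ is the unique minimizer of $f^*(-z)$ over $Z_S$. The minimum is $-v(S)$, and $x(z^S)=x^S$. If $S$ minimizes $\mu(S)-v(S)$, then $z^S$ is a global solution of (D).*

**Proof.** The KKT conditions give $z^S\in Z_S$ and $\langle z^S,x^S\rangle=0$. For $z\in Z_S$,

$$f^*(-z)\ge-\langle z,x^S\rangle-f(x^S)\ge -v(S),$$

with equality at $z^S$. Uniqueness follows from strong convexity, and $x(z^S)=x^S$ because $\nabla f^*=(\nabla f)^{-1}$. For the last claim, note that $G(z)\ge\mu(\mathcal I(z))-v(\mathcal I(z))$ for all $z$, while $G(z^S)\le\mu(S)-v(S)$. $\square$

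### 2.3 Accurate weights and tractable classes

**Definition 2.** Let $\alpha\ge1$. A point $x$ is *$\alpha$-accurate* if $F(x)\le\alpha\min F$. A weight vector $\mu>0$ is *$\alpha$-accurate* if $x(z)$ is $\alpha$-accurate for at least one global solution $z$ of (D).

Ties in (D) are thus resolved in favor of whoever selects the weights. In this language, [1] shows that $1$-accurate weights exist.

**Definition 3.** Consider a set of binary strings, each describing a dimension $r$ (in unary) and a regular function $f$ on $\mathbb R^r$. The set is a *tractable class* if a deterministic polynomial-time algorithm, given any of its strings, computes the following exactly for both choices of $\Phi$:

- (T1) the values and gradients of $f$ and $f^*$ at any rational point;
- (T2) the point $x^S$, for any $S\subseteq[r]$;
- (T3) a global solution of (D), for any rational $\mu>0$.

Membership in the class is a promise: algorithms need only work on its strings.

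### 2.4 Tools from complexity theory

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{\delta n})$. We use the following published results.

**Lemma 4.**

(i) [11] *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

(ii) [12] *A randomized polynomial-time algorithm maps a Boolean circuit with $n$ inputs to a circuit on the same inputs that accepts a subset of its satisfying assignments. If the first circuit is satisfiable, the second has exactly one satisfying assignment with probability $\Omega(1/n)$.*

(iii) [13] *A rational-valued submodular set function that can be evaluated in polynomial time can be minimized in polynomial time.*

(iv) [14, 15] *In an unweighted graph with three terminals, call an edge set a cut if its removal separates the terminals pairwise. For some constant $\gamma>1$, it is NP-hard to find a cut whose size is at most $\gamma$ times the minimum.*

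## 3 A Solution Hidden from the Dual

### 3.1 The construction

Fix an integer $1\le m\le r$ and put $\Delta:=\{q\in[0,1]^r:\sum_iq_i=m\}$. For a nonempty set $V\subseteq[r]$, define the polyhedra

$$P_\circ:=\Delta+\mathbb R^r_+,\qquad P_V:=\operatorname{conv}(\Delta\cup\{m\mathbf 1_V\})+\mathbb R^r_+$$

and the functions

$$f_\circ(x):=r^2\operatorname{dist}^2(x,P_\circ)+\frac{\|x\|^2}{r^3},\qquad f_V(x):=r^2\operatorname{dist}^2(x,P_V)+\frac{\|x\|^2}{r^3}.\tag{2}$$

These functions are regular, with condition number at most $r^5+1$. We call $f_\circ$ the *base function*, and we write $F_\circ$ and $F_V$ for the primal objectives.

For $x\in\mathbb R^r$, let $p(x)$ be its projection onto $P_\circ$. Let $W(x)$ consist of the indices of the $m-1$ smallest entries of $p(x)-x$, with ties broken by index. The set $W(x)$ does not depend on $V$.

Call a function $\Psi:\mathbb R^r\to(-\infty,\infty]$ a *penalty* if it is proper, lsc and has an affine minorant. Every $\Psi_\mu$ is a penalty. For regular $f$, the minimizers of $f^*(-z)+\Psi(z)$ form a nonempty compact set.

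The following lemma shows that a global dual solve tests only one inclusion $V\subseteq W$.

**Lemma 5.**

(i) *If $V\not\subseteq W(x)$, then $f_V(x)=f_\circ(x)$ and $\nabla f_V(x)=\nabla f_\circ(x)$.*

(ii) *We have $\min F_\circ\ge m$ and $\min F_V\le|V|+1$. Moreover, $F_V(x)<m$ implies $V\subseteq W(x)$.*

(iii) *Let $\Psi$ be a penalty, and put*

$$G_\circ(z):=f_\circ^*(-z)+\Psi(z),\qquad G_V(z):=f_V^*(-z)+\Psi(z).$$

*Let $z^\circ$ minimize $G_\circ$, put $x^\circ:=\nabla f_\circ^*(-z^\circ)$, and suppose $V\not\subseteq W(x^\circ)$. Then*

$$z^\circ\in\operatorname{argmin}G_V\subseteq\operatorname{argmin}G_\circ .$$

*For every $z\in\operatorname{argmin}G_V$, the functions $f_V^*$ and $f_\circ^*$ have the same value and gradient at $-z$, and $F_V(\nabla f_V^*(-z))\ge m$.*

**Proof.** (i) Put $p:=p(x)$ and $\nu:=p-x$. The projection is characterized by

$$\langle\nu,p'\rangle\ge\langle\nu,p\rangle\qquad\text{for all }p'\in P_\circ.\tag{3}$$

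Since $P_\circ+\mathbb R^r_+=P_\circ$, we have $\nu\ge0$. Choose $i\in V\setminus W(x)$. The indicator vector of $W(x)\cup\{i\}$ lies in $\Delta$, and $\nu_j\le\nu_i$ for $j\in W(x)$. Hence

$$\langle\nu,p\rangle\le\nu_i+\sum_{j\in W(x)}\nu_j\le m\nu_i\le\langle\nu,m\mathbf 1_V\rangle.$$

Thus (3) holds on all of $P_V$, and $p$ is also the projection of $x$ onto $P_V$. Both squared distances therefore have value $\|\nu\|^2$ and gradient $-2\nu$ at $x$.

(ii) If $\Phi(x)\ge m$, then $F_\circ(x)\ge m$. Otherwise $x$ has at most $m-1$ positive entries, so every $q\in\Delta$ satisfies $\sum_{i:\,x_i\le0}q_i\ge1$. The Cauchy–Schwarz inequality gives $\operatorname{dist}^2(x,P_\circ)\ge1/r$, and so $F_\circ(x)\ge r\ge m$.

Next, $F_V(m\mathbf 1_V)=|V|+m^2|V|/r^3\le|V|+1$. The last claim follows from (i) and $F_\circ\ge m$.

(iii) Since $P_\circ\subseteq P_V$, we have $f_V\le f_\circ$. Hence $f_V^*\ge f_\circ^*$ and $G_V\ge G_\circ$. By (i), $\nabla f_V(x^\circ)=\nabla f_\circ(x^\circ)=-z^\circ$. The Fenchel–Young equality gives

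$$f_V^*(-z^\circ)=-\langle z^\circ,x^\circ\rangle-f_V(x^\circ)=f_\circ^*(-z^\circ).$$

So $z^\circ$ minimizes $G_V$, and $\min G_V=\min G_\circ$.

Now let $z$ be any minimizer of $G_V$. Then $G_\circ(z)\le G_V(z)=\min G_\circ$, so equality holds. The nonnegative differentiable function $f_V^*-f_\circ^*$ therefore vanishes at $-z$, and so does its gradient. Let $x$ be the common gradient of the two conjugates at $-z$. The Fenchel–Young equality gives $f_V(x)=f_\circ(x)$. Hence $F_V(x)=F_\circ(x)\ge m$. $\square$

### 3.2 A lower bound on the number of dual problems

In a *dual call*, a method submits a penalty $\Psi$. It receives the lexicographically smallest global minimizer $z$ of $f^*(-z)+\Psi(z)$, together with $f^*(-z)$ and $x(z)$. Suitable linear or indicator penalties provide (T1) and (T2), so these are special cases.

**Theorem 6.** *Consider a randomized method that accesses $f$ through at most $T$ adaptive dual calls and then outputs a point $x$. There is a regular function of the form (2) for which, with probability greater than $1/2$,*

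$$F(x)\ \ge\ \frac{r}{e\,(\ln(2T+2)+2)}\,\min F .$$

**Proof.** Put $m:=\lceil r/e\rceil$ and $k:=\lceil\ln(2T+2)\rceil$. If $k>r$, the stated factor is less than one and there is nothing to prove. Otherwise, let $V$ be a uniformly random $k$-subset of $[r]$.

Fix the random choices of the method and run it on $f_\circ$. This run produces at most $T+1$ primal points $x^j$: those returned by the calls, and the output. Suppose that $V\not\subseteq W(x^j)$ for all $j$. By Lem. 5(iii) and induction on the calls, the run on $f_V$ is identical. By Lem. 5(ii), its output satisfies $F_V(x)\ge m$.

The probability that $V\subseteq W(x^j)$ for some $j$ is at most

$$(T+1)\binom{m-1}{k}\Big/\binom rk\le(T+1)\Big(\frac{m-1}r\Big)^k<(T+1)e^{-k}\le\frac12 .$$

By averaging, some fixed $V$ has $F_V(x)\ge m$ with probability greater than $1/2$. Since $\min F_V\le k+1\le\ln(2T+2)+2$, the claim follows. $\square$

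## 4 Complexity of Weight Selection

We now give the algorithm the complete description of the instance. We first show what can be achieved, and then prove that it is optimal.

### 4.1 An upper bound

We group the indices, a standard device in exponential-time approximation (see, e.g., [16]). We then use the choice of weights in [1, Sect. 4.3].

**Theorem 7.** *Fix a tractable class and a constant $c>0$. For $r\ge2$, a deterministic polynomial-time algorithm computes $\lceil r/(c\log r)\rceil$-accurate weights for which (D) has a unique global solution.*

**Proof.** Put $p:=\lceil c\log r\rceil$. Split $[r]$ into $p$ possibly empty groups of size at most $\lceil r/p\rceil$. Compute $x^S$ for each of the at most $2^p$ unions $S$ of groups, and keep one with the smallest value of $F$.

Let $x^*$ minimize $F$. Let $W$ be the union of the groups that contain an index counted by $\Phi(x^*)$. Then $x^*$ is feasible for the subproblem indexed by $[r]\setminus W$. Since $f\ge0$, the point $x^S$ that we keep satisfies

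$$F(x^S)\le f(x^*)+|W|\le\lceil r/p\rceil\,F(x^*).\tag{4}$$

It remains to make $z^S$ the unique global solution of (D). Put $S_*:=\mathcal I(z^S)$. Lem. 1 gives $z^{S_*}=z^S$. If $S_*\neq\emptyset$, the uniqueness in that lemma also gives

$$\eta:=\min_{i\in S_*}\big(v(S_*)-v(S_*\setminus\{i\})\big)>0 .$$

Set

$$\mu_i:=\frac{\eta}{2r}\quad(i\in S_*),\qquad \mu_i:=v([r])-v(\emptyset)+1\quad(i\notin S_*).$$

These weights require at most $r+2$ further subproblems. Consider any $z\ne z^S$ with $G(z)<\infty$.

**Case 1.** $\mathcal I(z)\not\subseteq S_*$. Then $G(z)\ge1-v(\emptyset)>G(0)$.

**Case 2.** $\mathcal I(z)\subsetneq S_*$. Then $G(z)\ge-v(S_*)+\eta>G(z^S)$.

**Case 3.** $\mathcal I(z)=S_*$. Then $G(z)>G(z^S)$ by Lem. 1.

Hence $z^S$ is the only global solution, and $x(z^S)=x^S$ satisfies (4). $\square$

**Remark 1.** Each $x^S$ costs one dual call, with $\Psi$ the indicator function of $Z_S$. By (4), $T\ge2$ calls achieve the factor $\lceil r/\lfloor\log T\rfloor\rceil$. Together with Thm. 6, this shows that the optimal factor for $T$ dual calls is $\Theta(1+r/\log T)$. It is attained by convex subproblems chosen in advance.

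### 4.2 Encoding an assignment as a support

By Lem. 5, working with $f_V$ only requires recognizing when $V$ lies in a given small set. We now encode Boolean assignments as sets for which this test is easy. The construction is a random tree code with sequential decoding, in the spirit of [17].

Let $\ell,J\ge1$ be integers, and put

$$r:=2^\ell,\qquad m:=r/2,\qquad n:=J\ell,\qquad d:=n+3,\qquad k:=Jd.\tag{5}$$

A *prefix* is a binary string of length $j\ell$ with $j\in[J]$. There are fewer than $2^{n+1}$ prefixes.

Let $\mathbb F$ be the field with $2^{2n+3}$ elements, which can be constructed in time polynomial in $n$ [18]. We identify each pair $(\pi,t)$, where $\pi$ is a prefix and $t\in[d]$, with a distinct element of $\mathbb F$. For this we use $n+1$ bits for $\pi$ and $n+2$ bits for $t$.

Let $h$ be a polynomial over $\mathbb F$ of degree less than $rd$. The first $\ell$ bits of $h(\pi,t)$ specify an index $\bar h(\pi,t)\in[r]$. For a prefix $\pi$ and an assignment $\omega\in\{0,1\}^n$, define

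$$U(\pi):=\{\bar h(\pi,t):t\in[d]\},\qquad V(\omega):=\bigcup_{j=1}^JU(\omega_1\cdots\omega_{j\ell}).$$

Then $1\le|V(\omega)|\le k$. Call $h$ *spreading* if every $W\subseteq[r]$ with $|W|\le r/2$ contains $U(\pi)$ for fewer than $r$ prefixes $\pi$.

**Lemma 8.**

(i) *A uniformly random $h$ is spreading with probability at least $1-2^{-r}$.*

(ii) *If $h$ is spreading and $|W|\le r/2$, then all $\omega$ with $V(\omega)\subseteq W$ can be listed in time polynomial in $r$ and $n$.*

**Proof.** (i) The values of $h$ at any $rd$ distinct points are independent and uniform. For a fixed $W$ and $r$ fixed distinct prefixes, all $rd$ indices lie in $W$ with probability at most $2^{-rd}$. The union bound gives a failure probability of at most

$$2^r\cdot2^{(n+1)r}\cdot2^{-(n+3)r}=2^{-r}.$$

(ii) Let $L_0$ contain only the empty string. To form $L_j$, extend each member of $L_{j-1}$ by all $2^\ell=r$ strings of length $\ell$, and keep the extensions $\pi$ with $U(\pi)\subseteq W$. Since $h$ is spreading, $|L_j|<r$ for all $j$. Thus at most $Jr^2$ prefixes are examined, and $L_J$ is the required list. $\square$

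### 4.3 A class with an easy dual

Let $\mathcal C$ consist of the descriptions $(r,J,h,C)$ such that:

- the parameters satisfy (5);
- $h$ is spreading;
- $C$ is a Boolean circuit on $n$ inputs with exactly one satisfying assignment $\omega$.

Such a description represents the function $f_V$ in (2), with $V:=V(\omega)$ and $m=r/2$. Its length is polynomial in $r$, $n$ and the size of $C$.

To *decode* a set $W$ with $|W|\le r/2$, we compute the list in Lem. 8(ii) and evaluate $C$ on each member. This returns $\omega$ if $V\subseteq W$. Otherwise it certifies that $V\not\subseteq W$.

**Lemma 9.** *The class $\mathcal C$ is tractable. Tasks (T1)–(T3) can also be performed in polynomial time for the base function $f_\circ$.*

**Proof.** First suppose that $V$ is known. A point $p$ lies in $P_V$ if and only if there are $q\in\mathbb R^r$ and $t\in[0,1]$ with

$$0\le q_i\le1-t\ \ (i\in[r]),\qquad\sum_iq_i=(1-t)m,\qquad p\ge q+tm\mathbf 1_V .$$

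Setting $t=0$ describes $P_\circ$. Hence (T1) and (T2) reduce to convex quadratic programs of polynomial size, and Lem. 4(i) applies.

For (T3), note that $f_V$ is invariant under the coordinate permutations that preserve $V$. Thus $v(S)$ depends only on the pair $(|S\cap V|,|S\setminus V|)$. For each such pair, sorting the weights gives a set $S$ with the smallest $\mu(S)$. Comparing at most $(r+1)^2$ sets therefore minimizes $\mu(S)-v(S)$, and Lem. 1 gives a global solution of (D). For $f_\circ$, the value $v(S)$ depends only on $|S|$, and the same argument applies.

Now suppose that only $(r,J,h,C)$ is given. Perform the requested task for $f_\circ$, and let $x^\circ$ be the associated primal point:

- for evaluating $f$ and $\nabla f$ at $x$, take $x^\circ:=x$;
- for evaluating $f^*$ and $\nabla f^*$ at $\zeta$, take $x^\circ:=\nabla f_\circ^*(\zeta)$;
- for (T2), take the solution of the base subproblem;
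- for (T3), take $x^\circ:=\nabla f_\circ^*(-z^\circ)$, where $z^\circ$ is the computed base dual solution.

Then decode $W(x^\circ)$.

**Case 1.** Decoding returns $\omega$. Then $V$ is known, and we repeat the task for $f_V$.

**Case 2.** $V\not\subseteq W(x^\circ)$. Then the base answer is also correct for $f_V$. For (T1), this follows from Lem. 5(i) and the Fenchel–Young equality. For (T2), the KKT conditions at $x^\circ$ are unchanged because the gradients agree. For (T3), it is Lem. 5(iii). $\square$

### 4.4 The lower bound

We can now prove the main result.

**Theorem 10.** *Let $\Phi\in\{\Phi_0,\Phi_+\}$ and $\alpha(r)\ge1$. Suppose that a randomized polynomial-time algorithm, on every instance of the tractable class $\mathcal C$, returns $\alpha(r)$-accurate weights with probability at least $1/2$.*

(i) *If $\alpha(r)\le r^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $r$, then NP = RP.*

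(ii) *If $\alpha(r)=o(r/\log r)$, then rETH fails.*

*The same conclusions hold for an algorithm that returns $\alpha(r)$-accurate points.*

**Proof.** We first show that accurate weights reveal the satisfying assignment. Consider an instance of $\mathcal C$ whose parameters satisfy

$$\alpha(r)\,(k+1)<r/2=m.\tag{6}$$

By Lem. 5(ii), every $\alpha(r)$-accurate point $x$ has $F_V(x)<m$. Hence $V\subseteq W(x)$, and decoding $W(x)$ returns $\omega$.

Suppose instead that we are given $\alpha(r)$-accurate weights $\mu$. Using Lem. 9, compute a global solution $z^\circ$ of the *base* dual with these weights, and put $x^\circ:=\nabla f_\circ^*(-z^\circ)$. If $V\not\subseteq W(x^\circ)$, then Lem. 5(iii) gives $F_V(x(z))\ge m$ for every global solution $z$ of the actual dual. This contradicts the accuracy of $\mu$. So decoding $W(x^\circ)$ returns $\omega$.

We next turn this into an algorithm for 3-SAT. Take a formula with $n_0$ variables and no repeated clauses. Suppose that $\ell$ and $J$ have been chosen so that $n=J\ell\ge n_0$ and (6) holds. Add $n-n_0$ unused variables and perform the following trial.

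1. Apply Lem. 4(ii) to obtain a circuit $C$, and choose $h$ uniformly at random.
2. Run the assumed algorithm on $(r,J,h,C)$.
3. Decode its output as above. Accept only if a satisfying assignment of the formula is found.

We stop the trial and reject if an output is malformed, or if a step exceeds the polynomial time bound that it obeys on $\mathcal C$.

An unsatisfiable formula is never accepted. For a satisfiable formula, $(r,J,h,C)$ belongs to $\mathcal C$ with probability $\Omega(1/n)$, by Lems. 4(ii) and 8(i). In that event the trial accepts with probability at least $1/2$. Therefore $O(n)$ trials decide satisfiability with one-sided error at most $1/3$. The total time is $O((rn)^{c_0})$, where $c_0$ does not depend on $\ell$ or $J$.

It remains to choose the parameters. We may assume that $n_0$ is large.

(i) Fix an integer $s\ge3/\varepsilon$, and take $\ell:=s\lceil\log n_0\rceil$ and $J:=\lceil n_0/\ell\rceil$. Then $r$ is polynomial in $n_0$ and $r^\varepsilon\ge n_0^3$. Also $k\le n(n+3)=O(n_0^2)$. Thus (6) holds, and 3-SAT belongs to RP.

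(ii) Fix any integer $J\ge1$ and take $\ell:=\lceil n_0/J\rceil$. Then

$$k+1=J(J\ell+3)+1\le5J^2\log r .$$

Since $\alpha(r)\log r=o(r)$, condition (6) holds for large $n_0$. The running time is $2^{c_0n_0/J}$ times a polynomial in $n_0$. As $J$ is arbitrary, rETH fails. $\square$

**Remark 2.** Under rETH, Thms. 7 and 10 identify $r/\log r$ as the threshold for tractable classes. Every positive constant multiple of it is attainable for large $r$, and no smaller order is. The hard instances have $B=I$, satisfy all Slater conditions, and allow unique primal recovery. Strengthening those assumptions in [1] therefore cannot lead to an efficient general rule for the weights.

**Remark 3.** The functions in $\mathcal C$ are described by programs, and our bound on their condition number grows polynomially with $r$. Thm. 10 makes no claim for bounded condition numbers or for explicitly given quadratics. The next section treats explicit data, with weaker factors.

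## 5 Primal-Dual Examples with Explicit Data

### 5.1 Sparse SVM problems

The dual algorithm below rests on the link between M-matrices and submodularity used by Atamtürk and Gómez [19].

**Theorem 11.** *There is a family of linearly separable instances of (E1), with features in $\{0,\pm1\}$, on which the dual (1) can be solved globally in polynomial time for every rational $\mu>0$, while computing the primal optimal value is NP-hard.*

**Proof.** Let $\Gamma$ be a simple graph on $[N]$, $N\ge2$, with adjacency matrix $A_\Gamma$. Create a point $q_i$ with label $+1$ for each vertex $i$, using the following coordinates.

- Each edge has one coordinate, equal to $+1$ at one endpoint, $-1$ at the other, and $0$ at all other vertices.
- Each vertex $i$ has $N-\deg(i)$ coordinates, equal to $1$ at $i$ and $0$ at all other vertices.

The Gram matrix of these points is $K=NI-A_\Gamma$, which is positive definite. Add $N$ copies of the origin with label $-1$, and put $\lambda:=2/N+2/N^2$. The $q_i$ are linearly independent, so some $w$ satisfies $\langle w,q_i\rangle=2$ for all $i$. With $w_0=-1$, it separates the data.

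For $S\subseteq[N]$, define

$$\varphi(S):=\min\{\tfrac12\|w\|^2:\ \langle w,q_i\rangle\ge2\ \ (i\in S)\}.$$

The principal submatrix $K_S$ has a nonnegative inverse, by its Neumann series. Hence $2K_S^{-1}\mathbf 1\ge0$ is an optimal multiplier, and

$$\varphi(S)=2\,\mathbf 1^\top K_S^{-1}\mathbf 1=2\sum_{j\ge0}N^{-j-1}a_j(S),\tag{7}$$

where $a_j(S)$ counts the walks of length $j$ in $\Gamma$ whose vertices lie in $S$. For each fixed walk, the indicator that $S$ contains its vertices is supermodular. Thus $\varphi$ is supermodular.

*The dual.* Let $z_+$ collect the multipliers of the positive points. The constraint $c^\top z=0$ turns the smooth part of (1) into $\frac12z_+^\top Kz_+-2\cdot\mathbf 1^\top z_+$. Its minimum over $z_+\ge0$ supported in $S$ is $-\varphi(S)$, attained at $2K_S^{-1}\mathbf 1$.

If $z\ne0$, it is optimal to put all the mass of the negative points on the copy with the smallest weight $\mu_-$. The dual optimal value is therefore

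$$\min\Big\{0,\ \mu_-+\min_{S\subseteq[N]}\big(\mu(S)-\varphi(S)\big)\Big\}.$$

Lem. 4(iii) yields a minimizing $S$, and hence a global solution.

*The primal.* If $w_0>-1$, all negative points are counted and the objective is at least $\lambda N$. Over $w_0\le-1$, the minimum is $\min_S\{\varphi(S)+\lambda(N-|S|)\}$.

Let $e(S)$ be the number of edges inside $S$, and let $\iota$ be the independence number of $\Gamma$. We have $a_0(S)=|S|$, $a_1(S)=2e(S)$ and $|S|-e(S)\le\iota$. By (7),

$$\varphi(S)+\lambda(N-|S|)\ge\lambda N-\frac{2}{N^2}\big(|S|-2e(S)\big)\ge\lambda N-\frac{2\iota}{N^2}.$$

Equality holds for a maximum independent set. The primal optimal value thus determines $\iota$, which is NP-hard to compute. $\square$

### 5.2 Energy minimization

We amplify a constant gap by the self-composition technique of Arora, Babai, Stern and Sweedyk [5]. The point is that composition preserves the tractability of the dual for all weights.

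**Theorem 12.** *There is a family of instances of (E2), with rational data, $\Omega$ the whole space and $A$ a single row, that has the following properties. Here $r$ is the number of rows of $D$.*

(i) *The dual (D) can be solved globally in polynomial time for every rational $\mu>0$.*

(ii) *Approximating (P) within any constant factor is NP-hard.*

(iii) *For $0<\varepsilon<1$, no deterministic polynomial-time algorithm approximates (P) within $2^{(\log r)^{1-\varepsilon}}$, unless every problem in NP has a quasi-polynomial-time algorithm.*

**Proof.** Take a graph with $E\ge2$ edges, terminals $a_0,a_1,a_2$ and no isolated nonterminal vertices. Let $s\ge1$ be the minimum size of a cut in the sense of Lem. 4(iv).

*The instances.* Let $X_1$ be the space of real functions $u$ on the vertices with $u(a_0)=0$ and $u(a_2)=2u(a_1)$. Put $t_1(u):=u(a_1)$, and let $D_1u$ be the vector of differences of $u$ along the edges.

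If $t_1(u)\ne0$, the support of $D_1u$ is a cut. Conversely, after removing a cut, give the component of $a_i$ the value $i$ and all other components the value $0$. This yields $u\in X_1$ with $t_1(u)=1$ and $D_1u$ supported in the cut.

For $j\ge2$, let $X_j$ be the space of tuples $x=(u,(x^e)_e)$, with one $x^e$ for each edge $e$, such that

$$u\in X_1,\qquad x^e\in X_{j-1},\qquad t_{j-1}(x^e)=(D_1u)_e .$$

Define $t_j(x):=t_1(u)$ and $D_jx:=(D_{j-1}x^e)_e$. Then $D_j$ has $r=E^j$ rows, and $X_j$ is given by linear equations in $O(r)$ variables. Gaussian elimination provides a rational basis of $X_j$ in polynomial time. In this basis, the problem

$$\min_{x\in X_j}\ F(x):=\tfrac12\big(Mt_j(x)-M\big)^2+\|D_jx\|_0,\qquad M:=2r,\tag{8}$$

is an unconstrained instance of (E2). Its description includes the graph and $j$.

(i) Regard $t_j$ as a vector. The dual of (8) is

$$\min_{y,z}\ \tfrac12y^2+My+\Psi_\mu(z)\quad\text{s.t.}\quad My\,t_j+D_j^\top z=0 .$$

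Call a set $S$ of rows *forcing* if $(D_jx)_S=0$ implies $t_j(x)=0$. Equivalently, $t_j=D_j^\top\zeta$ for some $\zeta$ supported in $S$.

A feasible pair with $y=0$ has nonnegative value. If $y\neq0$, then $\mathcal I(z)$ is forcing, and $\frac12y^2+My\ge-M^2/2$. Hence a global solution is either $(0,0)$ or $(-1,M\zeta)$, where $\zeta$ comes from a forcing set of minimum weight. Given that set, $\zeta$ is found by Gaussian elimination.

For $j=1$, a set is forcing exactly when it contains a path between two distinct terminals. A lightest one is found by shortest-path computations.

For $j\ge2$, write $S=(S^e)_e$, and let $E'$ be the set of edges $e$ for which $S^e$ is forcing at level $j-1$. We claim that $S$ is forcing if and only if $E'$ is forcing at level $1$.

If $E'$ is forcing and $(D_jx)_S=0$, then $D_1u$ vanishes on $E'$, so $t_j(x)=0$. If $E'$ is not forcing, choose $u$ with $t_1(u)=1$ and $D_1u=0$ on $E'$. Set $x^e:=0$ for $e\in E'$. For $e\notin E'$, scaling gives $x^e$ with $(D_{j-1}x^e)_{S^e}=0$ and $t_{j-1}(x^e)=(D_1u)_e$. Then $(D_jx)_S=0$ and $t_j(x)=1$, which proves the claim.

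We can therefore find a lightest forcing set in each block recursively and use its weight as the length of the corresponding edge. This solves the level-one problem $1+E+\dots+E^{j-1}\le r$ times.

(ii) and (iii) Using a minimum cut at every level gives $x$ with $t_j(x)=1$ and $\|D_jx\|_0\le s^j$. Thus $\min F\le s^j\le r$.

Suppose that $F(x)\le\rho\min F$ with $\rho\le r$. Then $F(x)\le r^2<M^2/2$, so $t_j(x)\ne0$. Among all the functions $u\in X_1$ that occur in $x$ and satisfy $t_1(u)\ne0$, choose one that gives the smallest cut, say of size $s'$. Induction on the level shows that $\|D_jx\|_0\ge(s')^j$. Consequently

$$s'\le\rho^{1/j}s .$$

For constant $\rho$, choose a constant $j$ with $2^j\ge\rho$ and $\rho^{1/j}\le\gamma$. Lem. 4(iv) then gives (ii).

For $\rho=2^{(\log r)^{1-\varepsilon}}$, take $j:=\lceil\log E\rceil^{\lceil1/\varepsilon\rceil}$. Then $r$ is quasi-polynomial in $E$, and

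$$\log\rho^{1/j}=j^{-\varepsilon}(\log E)^{1-\varepsilon}\le(\log E)^{-\varepsilon}.$$

This is less than $\log\gamma$ for large $E$, which gives (iii). $\square$

**Remark 4.** Both families satisfy the conditions of [1] for the existence of global dual solutions. In (8), a dual solution does not determine a unique primal point. Thm. 12 therefore concerns weight selection and primal recovery together, whereas Thm. 10 isolates weight selection.

## 6 Conclusion

The global correspondence in [1] uses weights that depend on the solution. We have shown that this dependence cannot be removed efficiently, unless NP = RP, even when every dual problem is easy. On tractable classes of regular problems, the threshold for polynomial-time weight selection is $r/\log r$ under rETH. With $T\ge2$ dual calls, the optimal factor is $\Theta(1+r/\log T)$ unconditionally.

The local correspondence and the convergence results in [1, 2, 4] are unaffected. Two questions remain open here. One is whether the factor $r^{1-\varepsilon}$ can be proved for explicit instances of (E1) or (E2) with an easy dual. The other is which additional structure in $f$ makes good weights computable.
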